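Claude

*Autonomous unpublished manuscript*

*Article*

# Root-n Index Estimation and Variable Selection for the Spatial Single-Index Varying-Coefficient Model with an Unknown Weight Matrix

**Abstract:** Existing theory for the spatial single-index varying-coefficient model requires the true spatial weight matrix. We give a procedure that needs no weight matrix. We assume fixed dimensions, sites filling a convex region, a spatial multiplier with bounded row and column sums and positive own effects, and errors with bounded second moments. The covariates are exogenous, have four moments, and are independent or suitably short-range correlated around a polynomial trend. The coefficient functions have $r\ge2$ derivatives and do not all change in proportion. From one cross-section, we then estimate the index at rate $n^{-1/2}$, select the active variables consistently, and estimate ratios of coefficient functions at rate $n^{-r/(2r+1)}$ where the denominator does not vanish. Under slightly higher moments the index estimator is asymptotically normal given the errors. Lower bounds show that non-proportionality cannot be dropped and that the scale of the coefficient functions cannot be recovered without information on the network.

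**Keywords:** spatial single-index varying-coefficient model; unknown weight matrix; variable selection; root-n consistency

## 1. Introduction

The spatial autoregressive (SAR) model [1] describes how an outcome at one site responds to outcomes elsewhere. The pattern of interaction is given by a weight matrix $W$, which in applications is usually guessed.

Semiparametric SAR models with known $W$ are well developed. Ref. [2] treated a nonparametric regression function, Ref. [3] smooth coefficients, and Ref. [4] a partially linear single-index structure. For single-index varying coefficients without a spatial lag, see [5,6] on estimation and [7] on variable selection.

Wang, Wang and Song [8] joined these two models and proposed a penalized estimator with exponential squared loss. Their Theorem 1 assumes sixth moments and states the rate $n^{-1/(2r+1)}+a_n$ for the index and $n^{-r/(2r+1)}+a_n$ for the coefficient functions, where $a_n$ is a penalty bias. Their Theorems 2 and 3 state sparsity and a root-$n$ normal limit. All three theorems use the true $W$. Tolerance of an inaccurate $W$, one of the aims of [8], is supported there by simulation only.

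Work on uncertain weights concerns mainly linear models and substitutes other information for $W$. Refs. [9,10] obtain inference when the errors in $W$ are small. Ref. [11] uses a noisy copy of a low-rank plus sparse matrix, and Ref. [12] uses parametric functions of observed distances. Refs. [13,14] use panels or many separate groups. Closest in spirit are Ref. [15], which estimates average direct effects under unknown interference, and Ref. [16], which gives network-free inference for means in a SAR model on a graphon. A structural index raises a further difficulty. The network multiplies the effect at each site by an unknown factor, and these factors can imitate an index.

We show that the factors can be eliminated. Under conditions (C1)–(C5) of Section 3, we obtain the following.

1. The index is estimated at rate $n^{-1/2}$ without using $W$ or the autoregressive coefficient. The errors need only bounded second moments and may be arbitrarily dependent. Selection is consistent, and slightly higher moments give a conditional normal limit and the oracle property.
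2. Ratios of coefficient functions with nonvanishing denominator are estimated at rate $n^{-r/(2r+1)}$ on interior intervals, again without $W$. The functions themselves are estimated at rate $n^{-r/(2r+1)}+\Delta_n$, where $\Delta_n$ is the error in any working values of the factors.
3. Neither the non-proportionality condition (C5) nor the term $\Delta_n$ can be removed. This holds even for Gaussian data and nonnegative weights with at most two neighbors per site.

Our conditions and those of [8] are not nested. We ask less of the errors and need no knowledge of $W$, but we restrict the covariates and the sites more, and we require (C5). Our estimator does not use the exponential squared loss.

Section 2 constructs the estimators, Section 3 states their properties, and Section 4 gives the algorithm. Section 5 checks the conditions in examples and Section 6 concludes. Proofs are in Appendix A.

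## 2. Methodology

### 2.1. Model Setup

We observe $(y_i,U_i,z_i)$, $1\le i\le n$, from

$$y_i=\rho\sum_{j=1}^n w_{ij}y_j+g(U_i^T\alpha_0)^Tz_i+\varepsilon_i. \tag{1}$$

Here $U_i\in\mathbb R^m$, $z_i\in\mathbb R^q$ and $g=(g_1,\dots,g_q)^T$, with $m,q\ge2$ fixed. The unit vector $\alpha_0$ has positive first nonzero coordinate. Neither $\rho$ nor $W=(w_{ij})$ is observed. The sites and $W$ are nonrandom, and $W$ may depend on the sites in any way. Put $t_i=U_i^T\alpha_0$, $\mu_i=g(t_i)^Tz_i$ and $H=(I_n-\rho W)^{-1}$, so that $Y=H(\mu+\varepsilon)$.

The covariates are

$$z_i=\nu(U_i)+\sum_{j=1}^nF_{ij}\zeta_j. \tag{2}$$

The trend $\nu$ is an unknown vector of polynomials of degree at most a known $d_0$. The $\zeta_j$ are i.i.d. with mean zero and covariance $\Sigma$. The matrix $F$ is unknown, and $R=FF^T$ has unit diagonal. Independent covariates correspond to $F=I_n$.

### 2.2. The Moment Identity

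Let $\tilde z_i$ be the least squares residuals of $z_i$ on the polynomials in $U_i$ of degree at most $d_0$. Define

$$v_i=\tilde z_iy_i,\quad \hat\Sigma=\frac1n\sum_i\tilde z_i\tilde z_i^T,\quad \tilde v_i=\hat\Sigma^{-1}v_i,\quad f=\Sigma g,\quad h_i=\sum_jH_{ij}R_{ij}.$$

Lemma A1 shows that $v_i$ equals $h_if(t_i)$ plus weakly correlated noise. The network therefore enters the signal only through the *multipliers* $h_i$, which equal $H_{ii}$ when $F=I_n$. These are $n$ unknown numbers with no smoothness, but they cancel from the ratios $f_b/f_a$. Recovering slopes up to a scalar is familiar from regression with an unknown link [17]. Here the scalar changes from site to site.

### 2.3. The Index Criterion

Let $K=\lceil n^{1/3}\rceil$ and $L=\lceil\log n\rceil$. Consider the half-open dyadic cubes $Q$ that contain a site and have side $\ell_Q\in[1/L,1]$. For an array $x=(x_Q)$ put

$$\|x\|^2=\sum_Q\ell_Q^{m+1}|x_Q|^2,$$

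where $|\cdot|$ is the Euclidean or Frobenius norm. The weights have a bounded sum. Weighted families of cubes are used as instruments in [18].

For a unit vector $\beta$ and an integer $k$, define the slice

$$S_{Qk}(\beta)=\{i:U_i\in Q,\ k<K\beta^TU_i<k+1\},$$

with local coordinate $x_i=K\beta^TU_i-k$. For $a\ne b$ in $\{1,\dots,q\}$ and $l\le m$, set

$$B_{Qk}^{abl}(\beta)=\frac Kn\sum_{i\in S_{Qk}(\beta)}\begin{pmatrix}1\\x_i\\U_{il}\end{pmatrix}(v_{ia},\ x_iv_{ia},\ v_{ib}),\qquad \Lambda_Q^{ab}(\beta)=\frac1K\sum_k\big(\det B_{Qk}^{abl}(\beta)\big)_{l\le m}. \tag{3}$$

On a slice perpendicular to $\alpha_0$, the ratio $f_b/f_a$ is nearly affine in $x_i$. The signal part of $B_{Qk}^{abl}$ is then nearly singular, whatever the $h_i$. Comparing observations with matched index values is also the principle of [19].

The estimator $\hat\alpha$ minimizes $\|\Lambda(\beta)\|$ by Algorithm 1 below. Replacing $\beta$ by $-\beta$ turns $x_i$ into $1-x_i$ and changes the sign of each determinant twice. Hence $\Lambda(-\beta)=\Lambda(\beta)$.

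### 2.4. Basis Function Expansion

Round $\hat\alpha$ to the nearest point $\check\alpha$ of $n^{-1/2}\mathbb Z^m$, following Le Cam's discretization device [20] (Section 5.7), and put $\check t_i=U_i^T\check\alpha$. Divide a compact interval $\mathcal I$ into $K_1=\lceil n^{1/(2r+1)}\rceil$ equal bins $\mathcal I_k$. Let $\phi_k(t)\in\mathbb R^r$ contain the monomials of degree below $r$ in the coordinate that maps $\mathcal I_k$ onto $[0,1]$. Given scalars $X_i$, let $\hat\theta$ be the piecewise polynomial of degree below $r$ that solves

$$\sum_{\check t_i\in\mathcal I_k}\phi_k(\check t_i)\{\tilde v_i-X_i\hat\theta(\check t_i)\}^T=0,\qquad k\le K_1. \tag{4}$$

The choice $X_i=\tilde v_{il}$ gives an estimator $\hat\theta_l$ of $g/g_l$. The choice $X_i=\tilde h_i$, for working multipliers $\tilde h_i$, gives an estimator $\hat g$ of $g$. Estimators are defined arbitrarily when a required inverse does not exist.

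### 2.5. Variable Selection

For a threshold $\lambda_n$, let

$$\hat{\mathcal A}=\{l:|\hat\alpha_l|>\lambda_n\},\qquad \hat{\mathcal S}=\Big\{j:\Big\|\Big(\frac1n\sum_{U_i\in Q}\tilde v_{ij}\Big)_Q\Big\|>\lambda_n\Big\}.$$

The refitted estimator $\hat\alpha^*$ is obtained by running Algorithm 1 on the coordinates $\hat{\mathcal A}$ of $U_i$ and $\hat{\mathcal S}$ of $v_i$. Its remaining coordinates are zero. If $\hat{\mathcal A}$ has one element, $\hat\alpha^*$ is that coordinate vector.

## 3. Theoretical Properties

The letters $c,C$ denote positive constants that do not depend on $n$. A matrix is *summable* if its absolute row and column sums are at most $C$. Summable matrices have bounded operator norm, and their products and transposes are summable.

Assumptions:

- **(C1)** The sites lie in a compact convex set $\mathcal U$ with nonempty interior. There is a bounded density $p$ on $\mathcal U$, bounded away from zero on compact subsets of the interior, such that $|n^{-1}\#\{i:U_i\in A\}-\int_Ap|\le Cn^{-2/5}$ for every intersection $A$ of at most $2m+2$ open or closed half-spaces.
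- **(C2)** The function $g$ and its derivatives up to order $r\ge2$ are bounded and continuous on $\mathbb R$.
- **(C3)** Equation (2) holds, $\Sigma$ is positive definite, and $\mathrm E|\zeta_1|^4<\infty$. The errors are independent of $(\zeta_j)$ and satisfy $\mathrm E\varepsilon_i^2\le C$.
- **(C4)** The matrices $H$ and $F$ are summable. For all $i$, we have $h_i\ge c$ and $\sum_j|H_{ij}R_{ij}|\,|U_i-U_j|\le Cn^{-1/2}$.
- **(C5)** The vectors $g(t)$ and $g'(t)$ are linearly independent for some $t$ in the interior of $T=\{u^T\alpha_0:u\in\mathcal U\}$.

The errors need not be independent, identically distributed or centered. Condition (C5) fails only if $g$ is a scalar function times a fixed vector on every subinterval of $T$ where $g\neq0$.

When $F=I_n$, the last requirement in (C4) is automatic. If also $|\rho|\max_i\sum_j|w_{ij}|<1$, then $h_i\ge1/2$. Indeed, the $i$th column of $H$ must then have its largest absolute entry at $i$, which gives $|H_{ii}-1|\le|H_{ii}|$.

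Throughout, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. The interval $\mathcal I$ lies in the interior of $T$, and $\|\cdot\|_{\mathcal I}$ is the $L^2(\mathcal I)$ norm.

**Theorem 1.** *Under (C1)–(C5):*

*(i) $|\hat\alpha-\alpha_0|=O_p(n^{-1/2})$.*

*(ii) If $g_l$ has no zero on $\mathcal I$, then $\|\hat\theta_l-g/g_l\|_{\mathcal I}=O_p(n^{-r/(2r+1)})$.*

*(iii) Let $\tilde h_1,\dots,\tilde h_n$, possibly data-dependent, all lie in $[c,C]$ with probability tending to one. Put $\Delta_n^2=n^{-1}\sum_i(\tilde h_i-h_i)^2$. Then*

$$\|\hat g-g\|_{\mathcal I}=O_p(1)\,(n^{-r/(2r+1)}+\Delta_n).$$

The objects $W$, $\rho$, $F$ and the error law may change arbitrarily with $n$. The bounds are therefore uniform over all choices obeying (C3) and (C4) with given constants. The rates $n^{-1/2}$ and $n^{-r/(2r+1)}$ are the parametric rate and the optimal one-dimensional rate of [21], so they cannot be improved even for $W=0$.

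In two common situations the term $\Delta_n$ is negligible.

**Corollary 1.** *Assume (C1)–(C5) and $F=I_n$. Then $\|\hat g-g\|_{\mathcal I}=O_p(n^{-r/(2r+1)})$ in each of the following cases.*

*(a) $W$ is unknown, $\max_{i,j}|\rho w_{ij}|=O(n^{-r/(2r+1)})$, and $\tilde h_i=1$.*

*(b) $W$ is known and summable, has zero diagonal, and satisfies $(W^TWH)_{ii}\ge c$ for all $i$. We take $\tilde h_i=[(I_n-\hat\rho W)^{-1}]_{ii}$, where $\hat\rho$ minimizes $\|\Psi_0-\hat\rho\Psi_1\|$ and $\Psi_k=(n^{-1}\sum_{U_i\in Q}\tilde z_i(W^TW^kY)_i)_Q$. In this case also $\hat\rho-\rho=O_p(n^{-1/2})$.*

Next we turn to selection. Let $\mathcal A=\{l:\alpha_{0l}\ne0\}$ and $\mathcal S=\{j:g_j\not\equiv0\text{ on }T\}$.

**Theorem 2.** *Under (C1)–(C5), $\mathrm P(\hat{\mathcal A}=\mathcal A,\ \hat{\mathcal S}=\mathcal S)\to1$. Hence, with probability tending to one, $\hat\alpha^*$ equals the oracle version computed from $\mathcal A$ and $\mathcal S$.*

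The threshold may be any vanishing sequence of larger order than $n^{-1/2}$, whereas Ref. [8] requires a penalty level of larger order than $n^{-r/(2r+1)}$. The limit distribution is as follows.

**Theorem 3.** *Assume (C1)–(C5), and suppose $\mathrm E|\varepsilon_i|^{2+\kappa}\le C$ and $\mathrm E|\zeta_1|^{4+2\kappa}<\infty$ for some $\kappa>0$. There are bounded nonrandom vectors $b_n$, equal to zero if $F=I_n$, and positive semidefinite matrices $V_n=V_n(\varepsilon)=O_p(1)$ such that, for every $\tau\in\mathbb R^m$,*

$$\mathrm E\big[e^{\mathrm i\tau^T\{\sqrt n(\hat\alpha-\alpha_0)-b_n\}}\mid\varepsilon\big]-e^{-\tau^TV_n\tau/2}\to0\quad\text{in probability}.$$

*If the errors are independent with bounded fourth moments, then $V_n-\mathrm EV_n\to0$ in probability. The same statements hold for $\hat\alpha^*$, with the $b_n$ and $V_n$ of the oracle version.*

For the lower bounds, let the $z_i$ be i.i.d. $N(0,I_q)$ and let $\rho=3/4$ be known. Let $\mathcal N$ be the following class of weight matrices and error laws. The matrix $W$ is nonnegative with zero diagonal, and each row and column has at most two nonzero entries and sum at most one. The errors are independent centered normal variables with variances in $[1/2,2]$. Every member of $\mathcal N$ satisfies (C3) and (C4).

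**Theorem 4.** *Assume (C1). There are $\delta_0,c,C>0$ such that the following hold for all large $n$ and all $0<\delta\le\delta_0$.*

*(i) There are parameters $(\alpha_0,g^0)$ and $(\alpha_1,g^1)$ with $|\alpha_0-\alpha_1|=\delta$, where each $g^k$ satisfies (C2) and is a fixed vector times a scalar function that is nonconstant on the index range, such that every estimator $\tilde\alpha$ obeys*

$$\max_{k=0,1}\ \sup_{\mathcal N}\ \mathrm P_k(|\tilde\alpha-\alpha_k|\ge\delta/2)\ge\tfrac12-C\sqrt\delta.$$

*(ii) For given $\alpha_0$ and $\mathcal I$, on which the constants may depend, there are $g^0,g^1$ satisfying (C2) and (C5), and known numbers $\tilde h_i\in[1,4/3]$, such that every estimator $\tilde g$ obeys*

$$\max_{k=0,1}\ \sup\ \mathrm P_k(\|\tilde g-g^k\|_{\mathcal I}\ge c\delta)\ge\tfrac12-C\sqrt\delta.$$

*Here the supremum is over the members of $\mathcal N$ with $\max_i|h_i-\tilde h_i|\le C\delta$.*

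Part (i) shows that without (C5) no estimator of the index is uniformly consistent. Part (ii) shows that the term $\Delta_n$ in Theorem 1 is unavoidable.

## 4. Algorithm

### 4.1. Choice of the Tuning Parameters

The numbers $K$ and $L$ depend only on $n$, and $\lambda_n=n^{-1/2}\log n$ is admissible. Only $K_1$ and the degree in (4) involve the smoothness $r$.

### 4.2. Coarse-to-Fine Search

Let $d(\beta,\beta')=\min|\beta\pm\beta'|$. Fix nonrandom sets $\mathcal G_s$ of unit vectors that are $cL^{-s}$-separated and have covering radius at most $L^{-s}$ with respect to $d$. Let $s_n$ be the least integer with $L^{-s_n}\le n^{-1/2}/L$.

---

**Algorithm 1** Estimation of the index

1. Take any unit vector $\beta_0$.
2. For $s=1,\dots,s_n$, let $\beta_s$ minimize $\|\Lambda(\beta)\|$ over $\{\beta\in\mathcal G_s:d(\beta,\beta_{s-1})\le L^{3-s}\}$.
3. Return $\hat\alpha=\pm\beta_{s_n}$, with the sign that makes positive the first coordinate exceeding $\lambda_n$ in absolute value, if there is one.

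---

Each stage has $O(L^{3(m-1)})$ candidates, and one evaluation of $\Lambda$ takes $O(nL)$ operations. For fixed $m$ and $q$, all evaluations together cost $n$ times a power of $\log n$. The theorems concern the output of this algorithm, so no consistent starting value is assumed.

## 5. Examples

We report no simulations. Condition (C1) holds for the square grid in $[0,1]^2$, whose discrepancy over convex sets is $O(n^{-1/2})$. By the Vapnik–Chervonenkis inequality, it also holds with probability tending to one for i.i.d. sites with density $p$.

Consider the simulation design of [8], with its grid rescaled to the unit square and the identically zero coordinates of $U_i$ removed. The covariates are independent normal, the sites are linked in pairs, and $g=(\sin t,3t^2,t/6,0,\dots,0)^T$. Modify $g$ away from $T$ to make it and its derivatives bounded. Then (C1)–(C5) hold, also for the contaminated normal errors used there. Deleting weights from the working matrix, as in their experiment, has no effect on $\hat\alpha$, $\hat{\mathcal A}$, $\hat{\mathcal S}$ or $\hat\theta_l$. If $W$ is known, Corollary 1(b) applies because $W^TW=I_n$.

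Correlated covariates are covered as well. On the planar grid, suppose $F$ is summable and $R_{ij}\ge0$ decays geometrically in the lattice distance. Then (C4) holds for every summable $H=(I_n-\rho W)^{-1}$ in which $\rho W$ is nonnegative with row sums below one, however long its links are.

## 6. Summary

Under (C1)–(C5), the index, the active variables and the coefficient ratios in model (1) can be estimated without the weight matrix, with no loss in rate. The common scale of the coefficient functions requires information on the network. We do not estimate $V_n$ or $b_n$, and we make no claim of efficiency. Growing dimensions and errors of infinite variance are not treated.

## Appendix A. Proofs

### Appendix A.1. The Related Lemmas

Write $e_i=v_i-h_if(t_i)$. Assumptions (C1)–(C5) are in force except in the proof of Theorem 4, and $n$ is large.

**Lemma A1.** *For nonrandom $a_i\in\mathbb R^q$, we have $\mathrm E(\sum_ia_i^Te_i)^2\le C\sum_i|a_i|^2$. Moreover, $\hat\Sigma=\Sigma+O_p(n^{-1/2})$.*

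**Proof of Lemma A1.** Let $\eta_i=\sum_jF_{ij}\zeta_j$, and let $\Pi$ be the projection onto the polynomial trends. Then $\tilde z=(I_n-\Pi)\eta$. By (C1), the normalized Gram matrix of the monomials has a positive definite limit. Hence $\Pi=\sum_ko_ko_k^T$ for boundedly many orthonormal vectors with $\max_i|o_{ki}|\le Cn^{-1/2}$. In particular, $\Pi$ is summable.

For nonrandom matrices $C_j$ and $C_{ij}$ of fixed size, independence of the $\zeta_j$ and the bounded operator norm of $F$ give

$$\mathrm E\Big|\sum_jC_j\eta_j\Big|^4\le C\Big(\sum_j|C_j|^2\Big)^2,\qquad \operatorname{Var}\Big(\sum_{i,j}\eta_i^TC_{ij}\eta_j\Big)\le C\sum_{i,j}|C_{ij}|^2. \tag{A1}$$

We have $y_i=\xi_i+\sum_jH_{ij}g(t_j)^T\eta_j$, where $\xi_i=\sum_jH_{ij}\{\varepsilon_j+g(t_j)^T\nu(U_j)\}$. Minkowski's inequality gives $\mathrm E\xi_i^2\le C$. Now

$$\sum_ia_i^Tv_i=\sum_j\tilde a_j^T\eta_j+\mathcal Q-\mathcal Q', \tag{A2}$$

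where $\tilde a_j=\sum_i(I_n-\Pi)_{ij}\xi_ia_i$ and

$$\mathcal Q=\sum_{i,j}H_{ij}(a_i^T\eta_i)\,g(t_j)^T\eta_j,\qquad \mathcal Q'=\sum_k\Big(\sum_lo_{kl}\eta_l\Big)^T\sum_j\Big(\sum_iH_{ij}o_{ki}a_i\Big)g(t_j)^T\eta_j.$$

Conditioning on $\varepsilon$, the first term of (A2) has second moment at most $C\,\mathrm E\sum_i\xi_i^2|a_i|^2\le C\sum_i|a_i|^2$. By Cauchy–Schwarz and (A1), $\mathrm E\mathcal Q'^2\le Cn^{-1}\sum_i|a_i|^2$. Also by (A1), $\operatorname{Var}\mathcal Q\le C\sum_i|a_i|^2$. Finally, (C2) and (C4) give

$$\mathrm E\mathcal Q=\sum_{i,j}H_{ij}R_{ij}a_i^Tf(t_j)=\sum_ih_ia_i^Tf(t_i)+O\Big(n^{-1/2}\sum_i|a_i|\Big).$$

The remainder is $O((\sum_i|a_i|^2)^{1/2})$, and it vanishes if $F=I_n$. This proves the first claim.

The second follows from (A1), $R_{ii}=1$ and the identity $n\hat\Sigma=\sum_i\eta_i\eta_i^T-\sum_k(\sum_lo_{kl}\eta_l)(\sum_lo_{kl}\eta_l)^T$. $\square$

Let $\bar B$ and $\bar\Lambda$ be defined by (3) with $h_if(t_i)$ in place of $v_i$. In the next two lemmas, $\beta$ is a unit vector with $\beta^T\alpha_0\ge0$, and $d=|\beta-\alpha_0|$.

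By (C1), each cube has $O(K)$ nonempty slices, each with $O(n/K)$ sites. Thus $|\bar B|\le C$. A site that belongs to exactly one of $S_{Qk}(\beta)$ and $S_{Qk}(\alpha_0)$ has $t_i$ within $Cd$ of $k/K$ or $(k+1)/K$. Consequently, for $d\le n^{-2/5}$,

$$\#\{S_{Qk}(\beta)\triangle S_{Qk}(\alpha_0)\}\le Cn^{-1/15}\frac nK,\qquad |x_i(\beta)-x_i(\alpha_0)|\le Cn^{-1/15}\ \text{ on the intersection}. \tag{A3}$$

**Lemma A2.** *(a) Uniformly in $\beta$, $cd-CK^{-2}\le\|\bar\Lambda(\beta)\|\le Cd+CK^{-2}$.*

*(b) There is a nonrandom linear map $J$ with $J\alpha_0=0$ and $c|w|\le\|Jw\|\le C|w|$ for $w\perp\alpha_0$, such that for $d\le n^{-2/5}$,*

$$\|\bar\Lambda(\beta)+J(\beta-\alpha_0)\|\le C(n^{-1/15}d+K^{-2}).$$

**Proof of Lemma A2.** *Step 1: expansion.* For an ordered triple $(i_1,i_2,i_3)$ in one slice, regard each function of the sites as a column in $\mathbb R^3$. Let $D\in\mathbb R^m$ have coordinates $D_l=\det(1,x,U_{\cdot l})$. Then $|D|\le C\ell_Q$. Also $\beta^TD=0$, because $\beta^TU$ is affine in $x$. The Cauchy–Binet formula gives

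$$\bar\Lambda_Q^{ab}(\beta)=\frac{K^2}{6n^3}\sum_k\sum_{\text{triples}}h_{i_1}h_{i_2}h_{i_3}\,D\,\det\big(f_a(t),\,xf_a(t),\,f_b(t)\big).$$

Within a slice, $|t_i-t_j|\le K^{-1}+\sqrt m\,d\ell_Q$. Expand $f_a$ and $f_b$ about $t_{i_1}$. The term of order zero vanishes. So does the first-order term from the middle column, since the other two columns are then constant. With $\psi_{ab}=f_a(f_af_b'-f_bf_a')$, what remains is

$$\det\big(f_a(t),xf_a(t),f_b(t)\big)=\psi_{ab}(t_{i_1})\,\alpha_0^TD+O(K^{-2}+d^2\ell_Q^2).$$

Define the symmetric matrix

$$J_Q^{ab}(\beta)=\frac{K^2}{6n^3}\sum_k\sum_{\text{triples}}h_{i_1}h_{i_2}h_{i_3}\psi_{ab}(t_{i_1})DD^T.$$

It is bounded and annihilates $\beta$. Hence

$$\big|\bar\Lambda_Q^{ab}(\beta)-J_Q^{ab}(\beta)(\alpha_0-\beta)\big|\le C\ell_Q(K^{-2}+d^2\ell_Q^2)\,\frac{K^2}{n^3}\sum_k(\#S_{Qk})^3. \tag{A4}$$

This gives the upper bound in (a).

*Step 2: one informative cube.* By (C5), some minor $f_af_b'-f_bf_a'$ is nonzero at an interior point of $T$. After exchanging $a$ and $b$ if necessary, $f_a$ is nonzero there too. So there is a ball in the interior of $\mathcal U$ on which $p\ge c$ and $\psi_{ab}(u^T\alpha_0)$ has constant sign and modulus at least $c$.

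Let $Q$ be a dyadic cube in this ball with a small fixed side $\ell$. In this step the constants do not depend on $\ell$ or $\beta$, although the lower limit on $n$ may depend on $\ell$. By (C1), $Q$ has at most $CK\ell$ nonempty slices, each with at most $Cn\ell^{m-1}/K$ sites. The right side of (A4) is therefore at most $CK^{-2}+C\ell^{3m+1}d^2$.

Let $w\perp\beta$ be a unit vector. The cube $Q$ contains a cube $Q'$ of side $\ell'=\ell/(2\sqrt m)$ with edges parallel to $\beta$ and $w$. At least $cK\ell$ slices cross $Q'$ completely. In each of them, $(x,w^Tu)$ ranges over a $1\times\ell'$ rectangle. Take subrectangles of size $\frac18\times\frac{\ell'}8$ at three of its corners. By (C1) and $n^{-2/5}=o(K^{-1})$, each corresponds to at least $cn\ell^{m-1}/K$ sites of $Q'$. Choosing one site from each gives

$$|w^TD|\ge\{(3/4)^2-(1/8)^2\}\ell'\ge\ell'/2.$$

All terms of $w^TJ_Q^{ab}(\beta)w$ have the same sign. Therefore

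$$|w^TJ_Q^{ab}(\beta)w|\ge c\,\frac{K^2}{n^3}\,K\ell\,\Big(\frac{n\ell^{m-1}}K\Big)^3\ell^2=c\,\ell^{3m}. \tag{A5}$$

The component of $\alpha_0$ orthogonal to $\beta$ has length at least $d/\sqrt2$. By (A4) and (A5),

$$|\bar\Lambda_Q^{ab}(\beta)|\ge c\ell^{3m}d-C\ell^{3m+1}d^2-CK^{-2}.$$

Since $d\le\sqrt2$, fixing $\ell$ small enough proves the lower bound in (a).

*Step 3.* Put $Jw=(J_Q^{ab}(\alpha_0)w)_{Q,a,b}$. Its lower bound is (A5) with $\beta=\alpha_0$. By (A3), $|J_Q^{ab}(\beta)-J_Q^{ab}(\alpha_0)|\le Cn^{-1/15}$ for $d\le n^{-2/5}$. Now (A4) gives (b). $\square$

**Lemma A3.** *There is an array $N_0$, each of whose coordinates has the form $n^{-1}\sum_ia_i^Te_i$ with nonrandom $|a_i|\le C$, with the following property. For any nonrandom set $\mathcal B$ of vectors $\beta$ with $\#\mathcal B\le L^C$,*

$$\max_{\beta\in\mathcal B}\frac{\|\Lambda(\beta)-\bar\Lambda(\beta)-N_0\|}{|\beta-\alpha_0|+n^{-1/2}}=o_p(1).$$

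*In addition, $\|N_0\|=O_p(n^{-1/2})$.*

**Proof of Lemma A3.** For our $3\times3$ matrices,

$$\det B=\det\bar B+\langle\operatorname{cof}\bar B,\,B-\bar B\rangle+O(|B-\bar B|^2+|B-\bar B|^3).$$

Write $\Lambda(\beta)=\bar\Lambda(\beta)+N(\beta)+\mathcal R(\beta)$ accordingly, and set $N_0=N(\alpha_0)$.

Let $\Xi$ be the sum of $|B-\bar B|^2$ over $\beta\in\mathcal B$ and all $Q,k,a,b,l$. Lemma A1 gives $\mathrm E|B-\bar B|^2\le CK/n$, so $\mathrm E\,\Xi\le L^CK^2/n\to0$. When $\Xi\le1$, we have $\|\mathcal R(\beta)\|\le C\,\Xi/K$. Thus $\max_{\mathcal B}\|\mathcal R\|=O_p(L^Cn^{-2/3})$.

Each coordinate of $N(\beta)$ equals $n^{-1}\sum_ia_i(\beta)^Te_i$, where

$$a_i(\beta)^Te_i=(1,x_i,U_{il})\operatorname{cof}\big(\bar B^{abl}_{Qk}(\beta)\big)(e_{ia},x_ie_{ia},e_{ib})^T\quad\text{for }i\in S_{Qk}(\beta),$$

and $a_i(\beta)=0$ for sites in no slice of $Q$. These coefficients are bounded, so $\mathrm E\|N(\beta)\|^2\le C/n$. Hence $\|N_0\|=O_p(n^{-1/2})$ and $\max_{\mathcal B}\|N(\beta)-N_0\|=O_p(L^Cn^{-1/2})$. This suffices for the points with $d>n^{-2/5}$.

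For $d\le n^{-2/5}$, (A3) gives $|\bar B(\beta)-\bar B(\alpha_0)|\le Cn^{-1/15}$. So $a_i(\beta)-a_i(\alpha_0)$ is $O(n^{-1/15})$ except at $O(n^{14/15})$ sites, where it is bounded. Lemma A1 yields $\mathrm E\|N(\beta)-N_0\|^2\le Cn^{-16/15}$. The maximum over these points is $O_p(L^Cn^{-8/15})=o_p(n^{-1/2})$. $\square$

### Appendix A.2. Proofs of the Main Theorems

**Proof of Theorem 1.** (i) Since $\Lambda$ is even, we may sign all grid points so that $\beta^T\alpha_0\ge0$. Let

$$\mathcal B=\bigcup_{s\le s_n}\{\beta\in\mathcal G_s:|\beta-\alpha_0|\le2L^{3-s}\}.$$

This set is nonrandom and has at most $L^C$ points. Put $Z=\|N_0\|+n^{-1/2}=O_p(n^{-1/2})$. By Lemmas A2 and A3, with probability tending to one, $Z\le L^{1/2}n^{-1/2}$ and

$$c|\beta-\alpha_0|-Z\le\|\Lambda(\beta)\|\le C|\beta-\alpha_0|+Z\qquad\text{for all }\beta\in\mathcal B. \tag{A6}$$

Work on this event. Suppose $d(\beta_{s-1},\alpha_0)\le L^{3-s}/2$, which is true for $s=1$. The candidates at stage $s$ then lie in $\mathcal B$ and include a point within $L^{-s}$ of $\alpha_0$. By (A6),

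$$d(\beta_s,\alpha_0)\le C(L^{-s}+Z),$$

with $C$ independent of $s$. If $s<s_n$, then $n^{-1/2}<L^{1-s}$, so the right side is at most $L^{2-s}/2$ and the induction continues. At $s=s_n$ we obtain $d(\beta_{s_n},\alpha_0)=O_p(n^{-1/2})$. The sign rule is correct with probability tending to one, because $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

(ii) and (iii). By (i), with probability as close to one as desired, $\check\alpha$ lies in a nonrandom set of boundedly many points within $O(n^{-1/2})$ of $\alpha_0$. It therefore suffices to treat one such point as nonrandom.

Each bin contains $O(n/K_1)$ of the $\check t_i$. Split a bin into $2r$ equal parts. Since $\mathcal I$ lies in the interior of $T$, (C1) gives at least $cn/K_1$ points in each part. Alternate parts supply $r$ separated interpolation nodes. Hence, uniformly in $k$,

$$\frac{K_1}n\sum_{\check t_i\in\mathcal I_k}\phi_k(\check t_i)\phi_k(\check t_i)^T\succeq cI_r. \tag{A7}$$

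Put $\epsilon_k=|(K_1/n)\sum_{\check t_i\in\mathcal I_k}\phi_k(\check t_i)\otimes\phi_k(\check t_i)\otimes e_i|$. By Lemma A1, $\mathrm E\sum_k\epsilon_k^2\le CK_1^2/n\to0$. The same lemma gives, uniformly in $i$,

$$\tilde v_i=h_ig(t_i)+\hat\Sigma^{-1}e_i+O_p(n^{-1/2}).$$

Let $\theta$ be the target, either $g/g_l$ or $g$, and let $\theta^\circ$ be its piecewise Taylor polynomial of degree $r-1$. Its coefficients are bounded, and $|\theta^\circ(\check t_i)-\theta(t_i)|\le C(K_1^{-r}+n^{-1/2})$.

The matrix of the linear system (4) is $(K_1/n)\sum X_i\phi_k\phi_k^T$. In case (iii) it is uniformly definite by (A7). In case (ii) it differs by $o_p(1)$, uniformly in $k$, from the matrix with weights $h_ig_l(t_i)$. These weights have one sign and are bounded away from zero. In both cases the inverses are uniformly $O_p(1)$.

Up to a uniform $O_p(K_1^{-r}+n^{-1/2})$ term, the residual $\tilde v_i-X_i\theta^\circ(\check t_i)$ equals

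$$\hat\Sigma^{-1}e_i-(\hat\Sigma^{-1}e_i)_l\,\theta^\circ(\check t_i)\ \text{ in case (ii)},\qquad \hat\Sigma^{-1}e_i+(h_i-\tilde h_i)\theta^\circ(\check t_i)\ \text{ in case (iii)}.$$

So the coefficients of $\hat\theta-\theta^\circ$ on bin $k$ are bounded by a common $O_p(1)$ factor times

$$\epsilon_k+K_1^{-r}+n^{-1/2}+\Big\{\frac{K_1}n\sum_{\check t_i\in\mathcal I_k}(\tilde h_i-h_i)^2\Big\}^{1/2},$$

where the last term is absent in case (ii). Square and average over $k$. This bounds $\|\hat\theta-\theta\|_{\mathcal I}^2$ by $O_p(1)(K_1/n+K_1^{-2r}+\Delta_n^2)$, without $\Delta_n^2$ in case (ii). $\square$

**Proof of Corollary 1.** (a) The identity $H=I_n+\rho WH$ gives $|h_i-1|\le C\max_j|\rho w_{ij}|$.

(b) When $F=I_n$, the proof of Lemma A1 applies with any summable matrix in place of $H$. The array $\Psi_0-\rho\Psi_1$ corresponds to $W^T(I_n-\rho W)H=W^T$, which has zero diagonal. So its norm is $O_p(n^{-1/2})$.

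Similarly, $\Psi_1$ is within $O_p(n^{-1/2})$ of $(n^{-1}\sum_{U_i\in Q}(W^TWH)_{ii}f(t_i))_Q$. This array has norm at least $c$, because $f_a$ is bounded away from zero with constant sign on the cube of Lemma A2. Thus

$$|\hat\rho-\rho|\le\|\Psi_0-\rho\Psi_1\|/\|\Psi_1\|=O_p(n^{-1/2}).$$

Expanding $(I_n-\hat\rho W)^{-1}=\{I_n-(\hat\rho-\rho)HW\}^{-1}H$ in a Neumann series gives $\max_i|\tilde h_i-h_i|=O_p(n^{-1/2})$. In both cases Theorem 1(iii) applies. $\square$

**Proof of Theorem 2.** The claim for $\hat{\mathcal A}$ follows from Theorem 1(i). By Lemma A1, the array defining $\hat{\mathcal S}$ is within $O_p(n^{-1/2})$ of $(n^{-1}\sum_{U_i\in Q}h_ig_j(t_i))_Q$. This vanishes for $j\notin\mathcal S$. For $j\in\mathcal S$, there is a fixed dyadic cube inside $\mathcal U$ on which $g_j(u^T\alpha_0)$ has constant sign and modulus at least $c$. By (C1) and $h_i\ge c$, the norm is then bounded away from zero. $\square$

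**Proof of Theorem 3.** *Step 1: linearization.* Let $w^*\perp\alpha_0$ minimize $\|N_0-Jw\|$. By Lemmas A2 and A3, $w^*=n^{-1}\sum_iA_ie_i$ for bounded nonrandom matrices $A_i$, and $w^*=O_p(n^{-1/2})$. The same lemmas show that, for points of $\mathcal B$ within $O_p(n^{-1/2})$ of $\alpha_0$,

$$\Lambda(\beta)=N_0-J(\beta-\alpha_0)+o_p(n^{-1/2}).$$

With probability tending to one, the last stage searches all of $\mathcal G_{s_n}$ within $Ln^{-1/2}/2$ of $\alpha_0$. Its mesh is $o(n^{-1/2})$, so some candidate equals $\alpha_0+w^*+o_p(n^{-1/2})$. Compare the squared criterion at this candidate and at $\hat\alpha$, using

$$\|N_0-Jw\|^2=\|N_0-Jw^*\|^2+\|J(w-w^*)\|^2.$$

We find $\|J(\hat\alpha-\alpha_0-w^*)\|=o_p(n^{-1/2})$. Since $\alpha_0^T(\hat\alpha-\alpha_0)=O_p(n^{-1})$, it follows that $\hat\alpha-\alpha_0=w^*+o_p(n^{-1/2})$.

*Step 2: normal limit.* We use the martingale argument for linear-quadratic forms of [22]. Apply (A2) with $a_i=A_i^T\tau$. Then $\mathcal Q'=O_p(1)$. Define $b_n$ by

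$$\tau^Tb_n=n^{-1/2}\Big\{\mathrm E\mathcal Q-\sum_ih_ia_i^Tf(t_i)\Big\}.$$

By the proof of Lemma A1, $b_n$ is bounded and vanishes if $F=I_n$. The rest of $\sum_ia_i^Te_i$ has the form

$$\sum_jc_j^T\zeta_j+\sum_{j,l}\{\zeta_j^TC_{jl}\zeta_l-\mathrm E\,\zeta_j^TC_{jl}\zeta_l\}=\sum_jM_j.$$

Here $(|C_{jl}|)$ is summable, and the $c_j$ are affine in $\varepsilon$ with summable coefficients and bounded intercepts. The summands are $M_j=\varphi_j+\zeta_j^T\sigma_j$, where

$$\varphi_j=c_j^T\zeta_j+\zeta_j^TC_{jj}\zeta_j-\operatorname{tr}(C_{jj}\Sigma),\qquad \sigma_j=\sum_{l<j}(C_{jl}+C_{lj}^T)\zeta_l.$$

Given $\varepsilon$, they are martingale differences. Minkowski's inequality gives $\mathrm E|M_j|^{2+\kappa}\le C$. Define $V_n$ by $\tau^TV_n\tau=n^{-1}\sum_j\mathrm E(M_j^2\mid\varepsilon)$, so that $\mathrm EV_n$ is bounded. The sum of the predictable variances is

$$\sum_j\mathrm E(\varphi_j^2\mid\varepsilon)+2\sum_j\mathrm E(\varphi_j\zeta_j\mid\varepsilon)^T\sigma_j+\sum_j\sigma_j^T\Sigma\sigma_j.$$

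The map $\zeta\mapsto\sigma$ has bounded operator norm. Given $\varepsilon$, this sum therefore has mean $n\tau^TV_n\tau$ and variance at most $C(n+\sum_j|c_j|^2)=O_p(n)$.

The martingale central limit theorem [23] (Corollary 3.1) gives a normal limit when the predictable variance converges in probability to a constant and the Lindeberg condition holds. Outside an event of arbitrarily small probability, $\varepsilon$ is such that $V_n$ is bounded and both the conditional Lyapunov ratio and the conditional variance of the normalized predictable variance tend to zero uniformly. Along any sequence of such error vectors, apply that theorem on subsequences where $V_n$ converges. This proves the asserted convergence of characteristic functions.

The quantity $n\tau^TV_n\tau$ is a quadratic polynomial in $\varepsilon$ with a summable quadratic part and bounded linear coefficients. For independent errors with bounded fourth moments, its variance is $O(n)$. Hence $V_n-\mathrm EV_n\to0$ in probability.

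*Step 3: refitting.* Condition (C1) is inherited by coordinate projections. On $T$ we have $f_{\mathcal S}=\Sigma_{\mathcal{SS}}\,g_{\mathcal S}$, and $g_{\mathcal S}$ satisfies (C5). The preceding proofs therefore apply to the oracle version if $\#\mathcal A\ge2$. If $\#\mathcal A=1$, the oracle version equals $\alpha_0$. Theorem 2 transfers the result to $\hat\alpha^*$. $\square$

**Proof of Theorem 4.** *Step 1: two hypotheses.* Suppose that $\mu_i=\gamma_i\varsigma_i$ under hypothesis 0 and $\mu_i=\gamma_i'\varsigma_i$ under hypothesis 1, where $\varsigma_i$ is a linear function of $z_i$ with variance one. Suppose also that

- $1\le\gamma_i\le2$ and $0\le\gamma_i-\gamma_i'\le C\delta$ for all $i$;
- $\gamma_i=\gamma_i'=1$ outside a set $\mathcal C$ of $n_1\le n/3$ sites.

Fix $n_1$ disjoint ordered pairs $(j,j')$ outside $\mathcal C$. Under both hypotheses, all remaining sites are isolated and have standard normal errors.

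Under hypothesis 0, the sites of $\mathcal C$ are isolated, $\rho w_{jj'}=\rho w_{j'j}=1/2$ within each pair, and all errors are standard normal. Thus

$$y_i=\gamma_i\varsigma_i+\varepsilon_i,\qquad \binom{y_j}{y_{j'}}=\Gamma\binom{\varsigma_j+\varepsilon_j}{\varsigma_{j'}+\varepsilon_{j'}},\qquad \Gamma=\frac23\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Under hypothesis 1, match $\mathcal C$ to the pairs by a uniformly random bijection $\pi$. For a matched triple, drop the subscript on $\gamma_i$ and $\gamma'_i$, put $\tau^2=\frac32(\gamma-\gamma')$ with $\tau\ge0$, and let

$$y_i=\tau y_{j'}+\gamma'\varsigma_i+\varepsilon_i,\qquad y_j=\frac{\tau}{\gamma'}y_i+\Big(\frac12-\frac{\tau^2}{\gamma'}\Big)y_{j'}+\varsigma_j+\varepsilon_j,\qquad y_{j'}=\frac12y_j+\varsigma_{j'}+\varepsilon_{j'}.$$

Write $G_i=\varsigma_i+\varepsilon_i/\gamma'$, $G_j=\varsigma_j+\varepsilon_j$ and $G_{j'}=\varsigma_{j'}+\varepsilon_{j'}$. Substitution shows that the solution is

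$$y_i=\gamma G_i+\frac{2\tau}3(G_j+2G_{j'}),\qquad \binom{y_j}{y_{j'}}=\Gamma\binom{G_j+\tau G_i}{G_{j'}}. \tag{A8}$$

Give $\varepsilon_i,\varepsilon_j,\varepsilon_{j'}$ the variances $\gamma'^2\sigma^2$, $1-(1+\sigma^2)\tau^2$ and $1$, where $\sigma^2=\gamma^{-2}+O(\delta)$ solves

$$\gamma^2\sigma^2+\tfrac49\tau^2\{10-(1+\sigma^2)\tau^2\}=1.$$

For small $\delta$, all these models lie in $\mathcal N$. By (A8) and the choice of variances, the blocks $(z_i,y_i)$ and $(z_j,z_{j'},y_j,y_{j'})$ each have exactly the same law as under hypothesis 0. The multipliers of the pair equal $4/3$ under both hypotheses, while $h_i$ changes from $1$ to $\gamma/\gamma'=1+O(\delta)$.

*Step 2: the hypotheses are close.* We adapt the cycle calculation for broken samples [24,25] to kernels that differ from site to site. The two blocks are jointly normal with uniformly nonsingular marginal covariances and cross-covariance $O(\tau)$. Their likelihood ratio against independence is therefore $1+k_{i,\pi(i)}$, where $\mathrm E_0k_{i,\pi(i)}^2\le\varkappa:=C\delta<1$. Since the marginals agree, $k_{i,\pi(i)}$ integrates to zero in either block.

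The likelihood ratio of the mixture is $\mathcal L=\mathrm E_\pi\prod_i(1+k_{i,\pi(i)})$. The union of two bijections $\pi,\pi'$ splits into disjoint cycles, and a cycle of length $\ell$ of $\pi^{-1}\pi'$ gives a cycle with $2\ell$ edges. Expand the product over these edges. A nonempty proper subset of the edges has a vertex of degree one, so it contributes zero. The full cycle contributes the trace of a product of $2\ell$ operators, each of Hilbert–Schmidt norm at most $\sqrt\varkappa$. Hence

$$\mathrm E_0\mathcal L^2\le\mathrm E\prod_{\text{cycles}}(1+\varkappa^{\ell})=\sum_{j=0}^{n_1}\varkappa^j\le\frac1{1-\varkappa}.$$

The equality holds because a uniform permutation has, on average, exactly one invariant set of each size $j$. The total variation distance between the hypotheses is thus at most $C\sqrt\delta$. Under one of them, any estimator errs by at least half the distance between the two parameters with probability at least $\frac12-C\sqrt\delta$.

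*Step 3: choice of parameters.* For (i), take $\alpha_0$ with positive first coordinate and a unit vector $\alpha_1$ at distance $\delta$ from it. Choose $t_0$ with $\int_{u^T\alpha_0>t_0}p=1/4$. Let $\chi\le2$ be smooth with bounded derivatives, equal to one on $(-\infty,t_0]$ and strictly increasing afterwards. For a unit vector $\omega\in\mathbb R^q$ and $C_0=\sup_{\mathcal U}|u|$, put

$$g^0(t)=\chi(t)\,\omega,\qquad g^1(t)=\chi(t-C_0\delta)\,\omega.$$

Since $0\le t_i-(U_i^T\alpha_1-C_0\delta)\le2C_0\delta$, Step 1 applies with $\mathcal C=\{i:t_i>t_0\}$.

For (ii), let $\chi$ be a nonzero smooth function with values in $[0,1]$, supported in a subinterval of $\mathcal I$ that has probability at most $1/4$ under the law of the index. Put

$$g^0(t)=(\cos t,\sin t,0,\dots,0)^T,\qquad g^1=(1-\delta\chi)g^0.$$

Both satisfy (C2) and (C5), and $\|g^1-g^0\|_{\mathcal I}=\delta\|\chi\|_{\mathcal I}$. Step 1 applies with $\mathcal C$ the set of sites whose index lies in that subinterval. Take for $\tilde h_i$ the multipliers under hypothesis 0. $\square$
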